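# SUPERLINEAR VARIATIONAL INEQUALITIES ON CONVEX SETS THAT ARE NOT CONES: A SHARP BOUND ON THE OBSTACLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Le and Schmitt obtained nontrivial solutions of variational inequalities with a superquadratic homogeneous potential when the constraint set is a cone. We show that the cone cannot be replaced by a convex set, even in the obstacle problem $0\le u\le\zeta$ for $-\Delta u=b(x)u^p$. For every $N\ge2$ and every subcritical $p>1$, we construct a smooth positive $b$ and an obstacle with one singular point such that the energy has mountain pass geometry, yet $0$ is the only solution. For $p$ near $1$ one may take $b\equiv1$.

The size of the singularity is optimal. Assume the sign conditions that give the mountain pass geometry, that $b\le1$ on the obstacle region, and that $\zeta$ is bounded near the boundary of that region. Then a nontrivial solution exists if the tail of $\zeta$ in weak $L^{N(p-1)/2}$ is at most a constant determined by the Lane–Emden function, and no larger constant suffices. For the one-dimensional Dirichlet problem with $\inf b>0$ and an interval free of the obstacle, no bound on $\zeta$ is needed.

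## 1. Introduction—Existence results

The starting point of this paper is the work of Le and Schmitt [5] on the inequality
$$a(u,v-u)+\langle\psi'(u),v-u\rangle\ge0,\quad\forall v\in K,\qquad u\in K.$$
Here $a$ is a symmetric form, coercive off its finite-dimensional kernel, $\psi$ is a completely continuous $C^1$ functional, homogeneous of degree $\alpha$, and $K\ni0$ is closed and convex, with recession cone $rcK$. Suppose that $\psi$ is negative somewhere on $rcK$ and positive on $(\ker a\cap rcK)\setminus\{0\}$. If $1<\alpha<2$, there is a nontrivial solution ([5], Corollary 2.6 and Remark 2.2 (iii)). If $\alpha>2$, the same conclusion is proved when $K$ is a cone ([5], Corollary 2.11).

One might expect this restriction to come only from the rescaling used in the proof. For $\alpha>2$ the energy has mountain pass geometry on every such $K$, and for equations a positive superquadratic power is the model case of the theorem of Ambrosetti and Rabinowitz [1]. Minimax methods have indeed been applied to superlinear obstacle problems in [4], [6] and [7], under restrictions on the obstacle.

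We show that the restriction is a real one. For the nonlinearity $b(x)u^p$ with $b\le1$, in dimension $N\ge2$, the dividing line is the envelope $\kappa|x|^{-2/(p-1)}$ of the radial solutions of $-\Delta u=u^p$ in balls. An obstacle with an interior singularity no larger than this envelope, in the sense of distribution functions, allows a nontrivial solution (Theorem 1.2). With any constant larger than $\kappa$, there may be no nontrivial solution at any energy level (Theorem 2.1). The latter is our main result; we know of no earlier example of this kind.

The rest of this section fixes the notation and proves the existence theorems, including one which shows that dimension one is different. Section 2 contains the construction and its consequences for the results of [5].

### 1.1. Notation and standing assumptions

• $\Omega\subset\mathbb R^N$ is a bounded smooth domain, $V$ is $H^1_0(\Omega)$ or $H^1(\Omega)$, and $\|\cdot\|$ is the $H^1$ norm. We assume $p>1$, and $p<\frac{N+2}{N-2}$ if $N\ge3$. We write $B_r=\{|x|<r\}$ and
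$$\tau=\frac2{p-1},\qquad s=\frac N\tau=\frac{N(p-1)}2 .$$

• $b\in L^\infty(\Omega)$, the set $\Omega_0\subset\Omega$ is open, and the obstacle $\zeta:\Omega_0\to[0,\infty]$ is measurable. In inequalities, $\zeta$ is read as $+\infty$ outside $\Omega_0$. With $K=\{u\in V:0\le u\le\zeta\text{ a.e.}\}$, we study
$$\int_\Omega\nabla u\cdot\nabla(v-u)\ge\int_\Omega bu^p(v-u),\quad\forall v\in K,\qquad u\in K. \tag{1.1}$$
The function $0$ is always a solution. The energy is
$$F(u)=\frac12\int_\Omega|\nabla u|^2-\frac1{p+1}\int_\Omega b|u|^{p+1}.$$

• Our sign conditions, modeled on those of [5], are
$$\begin{cases}\displaystyle\int_\Omega be^{p+1}>0&\text{for some } e\in V\text{ with } e\ge0\text{ and } e=0\text{ on }\Omega_0,\\[2mm] \displaystyle\int_\Omega b<0&\text{if }V=H^1(\Omega).\end{cases} \tag{1.2}$$
Note that $e\in rcK$.

• $U$ is the Lane–Emden function, that is, the radial solution of $-\Delta U=U^p$ with $U(0)=1$. Since $p$ is subcritical, $U$ decreases to a first zero $\xi$ (see [8]). We extend it by $0$ for $r>\xi$ and set
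$$\kappa=\max_{r\ge0}r^\tau U(r).$$
For any function $v$ we write $v_R(x)=R^\tau v(Rx)$. This scaling preserves the equation, and $\sup_{R>0}U_R(x)=\kappa|x|^{-\tau}$.

### 1.2. Existence below the Lane–Emden envelope

We use the following form of Szulkin's mountain pass theorem.

**Theorem** (Theorem 3.2, [10]). *Let $F\in C^1(V)$, $F(0)=0$, and let $K\ni0$ be closed and convex. Assume that $\{u_n\}\subset K$ has a convergent subsequence whenever $F(u_n)$ converges and*
$$\langle F'(u_n),v-u_n\rangle\ge-\epsilon_n\|v-u_n\|,\quad\forall v\in K,\qquad\epsilon_n\to0. \tag{1.3}$$
*Assume also that $F\ge\gamma_0>0$ on $\{\|u\|=r_0\}$, and that $F(\bar u)\le0$ for some $\bar u\in K$ with $\|\bar u\|>r_0$. Then there is $u\in K$ such that $\langle F'(u),v-u\rangle\ge0$ for all $v\in K$ and $F(u)$ is the infimum of $\max F$ over the paths in $K$ from $0$ to $\bar u$.*

Under (1.2) there is $\eta>0$ such that, for $u\in V$,
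$$\int_\Omega b|u|^{p+1}\ge-\eta\|u\|^{p+1}\quad\Longrightarrow\quad\int_\Omega|\nabla u|^2\ge\eta\|u\|^2. \tag{1.4}$$
Otherwise a normalized sequence would converge strongly to a nonzero constant in $V$, and we would get $\int_\Omega b\ge0$.

It follows from (1.4) that $F\ge\gamma_0>0$ on a small sphere. Also $F(te)\to-\infty$ as $t\to\infty$. Put $\gamma_1=\max_{t\ge0}F(te)$. Neither $\gamma_0$ nor $\gamma_1$ depends on $\zeta$.

**Lemma 1.1.** *Assume* (1.2), *and let $M>0$. If $u\in K$ satisfies $u\le M$ on $\Omega_0$, $F(u)\le M$, and $\langle F'(u),v-u\rangle\ge-\|v-u\|$ for all $v\in K$, then $\|u\|\le C(M,b,p,\Omega)$.*

**Proof.** Fix $1<\beta<(p+1)/2$ and let $g(t)=\min\{t,\beta(t-M)^+\}$ for $t\ge0$. Since $g(u)=0$ on $\Omega_0$, we may take $v=u+g(u)$. We have $0\le g'\le\beta$, and $g(t)=t$ for $t\ge\beta M/(\beta-1)$. Hence
$$\int_\Omega bu^{p+1}\le\beta\int_\Omega|\nabla u|^2+\beta\|u\|+C.$$
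Together with $F(u)\le M$, this gives $\int_\Omega|\nabla u|^2\le C(1+\|u\|)$. Moreover $\int_\Omega bu^{p+1}\ge-(p+1)M$, so (1.4) applies when $\|u\|$ is large. Then $\eta\|u\|^2\le C(1+\|u\|)$. □

**Theorem 1.1.** *If* (1.2) *holds and $\zeta\in L^\infty(\Omega_0)$, then* (1.1) *has a solution with $\gamma_0\le F(u)\le\gamma_1$.*

**Proof.** A sequence as in Szulkin's theorem is bounded by Lemma 1.1, so a subsequence converges weakly to some $u\in K$. Taking $v=u$ in (1.3) and using the compact embedding of $V$ in $L^{p+1}(\Omega)$, we see that the convergence is strong. Now apply that theorem with $\bar u=te$, $t$ large. □

**Theorem 1.2.** *Let $N\ge2$ and assume* (1.2). *Suppose that $b\le1$ on $\Omega_0$, that $\zeta$ is bounded on $\Omega_0\setminus E$ for some compact $E\subset\Omega_0$, and that*
$$|\{x\in\Omega_0:\zeta(x)>t\}|\le|B_1|\,(\kappa/t)^s\quad\text{for all large }t. \tag{1.5}$$
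*Then* (1.1) *has a nontrivial solution.*

**Proof.** Choose $t_0>1$ such that $\zeta\le t_0$ on $\Omega_0\setminus E$ and (1.5) holds for $t\ge t_0$. For $n>t_0$, let $\lambda_n=1-1/n$, and let $K_n$ be the convex set defined by the obstacle $\min\{\lambda_n\zeta,n\}$ on $\Omega_0$. Let $u_n\in K_n$ be the solution given by Theorem 1.1. We first bound $u_n$ on $\Omega_0$, uniformly in $n$.

Let $w=(u_n-t_0)^+$ on $\Omega_0$ and $w=0$ elsewhere. This is a bounded function in $H^1(\mathbb R^N)$ supported in $E$. For $t,\delta>0$, the test function $u_n-\min\{(w-t)^+,\delta\}$ gives
$$\int_{\{t<w<t+\delta\}}|\nabla w|^2\le\delta\int_{\{w>t\}}(w+t_0)^p.$$
Let $y=t_0+w^*$, where $w^*(r)$ is the radially decreasing rearrangement of $w$. Then $y$ is continuous on $[0,\infty)$ and locally absolutely continuous on $(0,\infty)$. By the coarea formula and the isoperimetric inequality, as in Talenti [11], the last estimate implies
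$$-r^{N-1}y'(r)\le\int_0^ry(\sigma)^p\sigma^{N-1}d\sigma\quad\text{for a.e. }r>0. \tag{1.6}$$
From (1.5) we also have $y(r)\le\max\{t_0,\lambda_n\kappa r^{-\tau}\}$.

Choose $r_*$ with $r_*^\tau U(r_*)=\kappa$, and define $R_0$ by $R_0^\tau U(r_*)=t_0$. For $R>R_0$,
$$U_R(r_*/R)=R^\tau U(r_*)=\kappa(r_*/R)^{-\tau}>y(r_*/R). \tag{1.7}$$
The function $d(R)=\min_{[0,r_*/R]}(U_R-y)$ is continuous, and positive for large $R$. Suppose $d(R)=0$ for some $R>R_0$. Since $U_R$ satisfies (1.6) with equality on $[0,r_*/R]$, the difference $U_R-y$ is nonincreasing there. Then (1.7) gives $d(R)>0$, a contradiction. Thus $d>0$ on $(R_0,\infty)$, and
$$u_n\le y(0)\le R_0^\tau\quad\text{on }\Omega_0 .$$

By Lemma 1.1, a subsequence of $\{u_n\}$ converges weakly to some $u\in K$. Each $v\in K$ is the strong limit of
$$\lambda_nv-(\lambda_nv-n)^+\mathbf 1_{\Omega_0}\in K_n.$$
Using these test functions and weak lower semicontinuity, we find that $u$ solves (1.1). Finally, the test function $0$ gives
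$$\gamma_0\le F(u_n)\le\Big(\frac12-\frac1{p+1}\Big)\int_\Omega bu_n^{p+1}.$$
Hence $u\ne0$. □

**Corollary 1.1.** *Let $N\ge2$ and assume* (1.2). *If $\int_{\Omega_0}\zeta^s<\infty$ and $\zeta$ is bounded on $\Omega_0\setminus E$ for some compact $E\subset\Omega_0$, then* (1.1) *has a nontrivial solution.*

**Proof.** Multiplying $u$ by $c>0$ replaces $(b,\zeta)$ by $(c^{1-p}b,c\zeta)$, so we may assume $b\le1$. Since $t^s|\{x\in\Omega_0:\zeta>t\}|\to0$, condition (1.5) holds. □

**Remark 1.1.** Girardi, Mastroeni and Matzeu [4] and Matzeu and Servadei [7] treat obstacles in $H^1(\Omega)$ by penalization. Le and Schmitt [6] use a generalized mountain pass theorem for inequalities. Those papers allow more general nonlinearities, so their results are not contained in ours. On the other hand, we require no differentiability of $\zeta$, and (1.5) is weaker than $\zeta\in H^1(\Omega)$, since $H^1(\Omega)\subset L^s(\Omega)$.

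### 1.3. Arbitrary obstacles on an interval

**Theorem 1.3.** *Let $N=1$, $V=H_0^1(\Omega)$ and $\operatorname{ess\,inf}b>0$. If $\Omega\setminus\Omega_0$ contains an open interval, then* (1.1) *has a nontrivial solution for every obstacle $\zeta$.*

**Proof.** Let the interval be $J=(x_0-2\ell,x_0+2\ell)$. The function $z(x)=\sup_{v\in K}v(x)$ is lower semicontinuous and infinite on $J$. By separability $z\le\zeta$ a.e., so $K$ is described by the pointwise inequalities $0\le v\le z$.

All elements of $K$ vanish at the ends of the component of $\{z>0\}$ containing $J$. A solution on that component, extended by zero, therefore solves (1.1). So we may assume that $\Omega=(0,1)$ and $z>0$ on $\Omega$. By Lindelöf's theorem, $K$ is defined by $v\ge0$ and at most countably many constraints $v(x_i)\le z(x_i)<\infty$, with $x_i\in\Omega\setminus J$. Let $K_n\supset K$ be the set obtained by keeping only those with $i\le n$.

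Every nonnegative solution of $-w''=bw^p$ on a subinterval of length at least $2\ell$ is bounded by a fixed constant $M$. Indeed, concavity gives $w\ge\frac14\max w$ on the middle half, and Sturm comparison then gives
$$(\operatorname{ess\,inf}b)\,(\tfrac14\max w)^{p-1}\le\pi^2/\ell^2.$$
By the equation, the slopes of such solutions are bounded as well.

Fix $n$. We build a continuous path of functions on $[0,x_0]$, starting from $w=0$ and $t=0$. Keep $w$ fixed on $[0,t]$, increase its right derivative at $t$, and solve $-w''=b(w^+)^p$ on $(t,x_0]$. Stop at the first larger slope for which either $w(x_0)=0$, or $w(x_i)=z(x_i)$ for some $x_i\in(t,x_0)$ with $i\le n$. Such a slope exists by the preceding bounds. If $w(x_0)=0$, the path ends. Otherwise, move $t$ to the largest such $x_i$ and repeat.

The process ends after finitely many steps. Along the path, $0\le w\le M$, the constraints hold, and
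$$-w''=bw^p-\sum_{i\le n}\mu_i\delta_{x_i},\qquad\mu_i\ge0,\qquad\mu_i\,\big(z(x_i)-w(x_i)\big)=0. \tag{1.8}$$

Write $(w(x_0),w'(x_0))=\varrho(\cos\vartheta,\sin\vartheta)$. We obtain a curve in the half-strip $\varrho\ge0$, $|\vartheta|\le\pi/2$, which lies in the interior except for its ends. Since $w'(x_0)/w(x_0)\to1/x_0$ as the initial slope tends to $0$, the curve starts at a point with $\varrho=0$, $0<\vartheta<\pi/2$. It ends at a point with $\varrho>0$, $\vartheta=-\pi/2$.

The same construction from the right endpoint gives a curve from a point with $\varrho=0$, $-\pi/2<\vartheta<0$ to a point with $\varrho>0$, $\vartheta=\pi/2$. The ends of the two curves alternate along the boundary, so the curves meet in the interior.

Gluing the corresponding functions gives $u_n\ne0$, with $u_n\le M$, which satisfies (1.8) on $(0,1)$. Thus $u_n$ solves the inequality on $K_n$. Moreover
$$\|u_n\|_\infty^2\le\int_0^1|u_n'|^2\le\|b\|_\infty\|u_n\|_\infty^{p+1}.$$
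A subsequence therefore converges, weakly in $V$ and uniformly, to some $u\in K\setminus\{0\}$. Since $K\subset K_n$, this limit solves (1.1). □

## 2. Obstacle problems with only the trivial solution

From now on $N\ge2$. In Sections 2.1–2.3 we take $V=H_0^1(\Omega)$ and $0\le b\le1$.

The obstacle will equal a homogeneous function $Z$ in $B_1$, and it will be absent from a thin shell around $B_1$. A solution that is small in the shell will lie below $Z$ everywhere. A solution that is large there will be pressed against $Z$ on all of $\partial B_1$. We choose the height of $Z$ so that the first alternative forces $u=0$ and the second is impossible.

### 2.1. Notation—Comparison principles

We denote by $G_O$ the inverse of the Dirichlet Laplacian on a smooth bounded domain $O$. We often use the strong maximum principle in this form: a nonnegative, weakly superharmonic function on a domain either vanishes identically or is locally bounded away from zero.

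**Lemma 2.1.** *Let $\zeta:O\to[0,\infty]$ be measurable and $0\le f\in L^{(p+1)/p}(O)$. Let $u$ belong to $\{v\in H_0^1(O):0\le v\le\zeta\}$ and satisfy*
$$\int_O\nabla u\cdot\nabla(v-u)\ge\int_Of(v-u)$$
*for all $v$ in this set. Then:*

(a) *After extension of $u$ and $f$ by zero, $-\Delta u\le f$ in $\mathbb R^N$.*

(b) *$-\Delta u=f$ in every open subset of $O$ on which $\zeta-u$ is locally bounded away from zero.*

(c) *Let $O'\subset O$ be a ball or an annulus. Let $w\in H^1(O')$ satisfy $w\le\zeta$ and $-\Delta w\le g\in L^\infty(O')$, with $w\le u$ on $\partial O'$. Then $\chi=(w-u)^+$ satisfies*
$$\int_{O'}|\nabla\chi|^2\le\int_{O'}(g-f)\chi.$$
*In particular, $w\le u$ if $g\le f$.*

**Proof.** For $0\le\phi\in C_c^\infty(\mathbb R^N)$ and $t>0$, the choice $v=(u-t\phi)^+$ gives $\int_{\{u>t\phi\}}\nabla u\cdot\nabla\phi\le\int f\phi$. Letting $t\to0$ proves (a). The reverse inequality in (b) follows from $v=u+t\phi$, with $\phi$ supported in the given set and $t$ small. For (c), take $v=u+\chi$. □

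By a *subsolution* we mean a nonnegative $v\in H^1_{loc}(\mathbb R^N)\cap L^\infty(\mathbb R^N)$ with $-\Delta v\le v^p$ in $\mathbb R^N$. This class is invariant under $v\mapsto v_R$, and it contains $U$.

Every solution $u$ of (1.1), extended by zero, is a compactly supported subsolution. Indeed, Lemma 2.1 (a) gives the differential inequality and $0\le u\le G_\Omega(u^p)$. The usual subcritical bootstrap then shows that $u$ is bounded.

### 2.2. A homogeneous obstacle of critical height

Fix $\kappa'$ with $\kappa<\kappa'\le\frac43\kappa$. Let $m\ge3$ be the least integer such that
$$\Lambda:=m(N-1)-\tau(\tau+2-N)\ge(\kappa')^{p-1}+2. \tag{2.1}$$
Such an integer exists because $N\ge2$. By minimality, $\Lambda\le(\kappa')^{p-1}+C(N)$.

For a unit vector $\omega$, let
$$z_\omega(x)=|x|^{-\tau-m}\big((\omega\cdot x)^+\big)^m.$$
This function is $C^2$ away from $0$. Where the angle $\theta$ between $x$ and $\omega$ is acute, differentiation gives
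$$-\Delta z_\omega=\big[\Lambda-m(m-1)\tan^2\theta\big]\,|x|^{-2}z_\omega. \tag{2.2}$$

Choose finitely many distinct unit vectors $\omega_j$ such that each $x\ne0$ makes with one of them an acute angle $\theta$ satisfying
$$\cos^m\theta\ge\kappa/\kappa',\qquad m(m-1)\tan^2\theta\le1.$$
Put $Z_0=\max_jz_{\omega_j}$. Then
$$\frac\kappa{\kappa'}|x|^{-\tau}\le Z_0(x)\le|x|^{-\tau},\qquad (Z_0)_R=Z_0. \tag{2.3}$$

The open convex cones
$$\Gamma_j=\{x:\omega_j\cdot x>\omega_i\cdot x\text{ for all }i\ne j\}$$
cover $\mathbb R^N$ up to a null set, and $Z_0=z_{\omega_j}$ on $\Gamma_j$. By (2.1)–(2.3),
$$-\Delta(cZ_0)>(cZ_0)^p\quad\text{in each }\Gamma_j,\qquad0<c\le\kappa'. \tag{2.4}$$

Define
$$c_*=\inf\{c>0:\ v\le cZ_0\text{ for some compactly supported subsolution }v\ne0\},\qquad Z=c_*Z_0.$$
Since $U\le\kappa|x|^{-\tau}\le\kappa'Z_0$, we have $c_*\le\kappa'$.

**Lemma 2.2.** (a) *There is a subsolution $W\ne0$ with $W\le\min\{1,Z\}$. In particular, $c_*>0$.*

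(b) *Let $O$ be an open subset of some $\Gamma_j$. If $v\in H^1_{loc}(O)$, $v\le Z$ and $-\Delta v\le Z^p$ in $O$, then $Z-v$ is locally bounded away from zero in $O$.*

(c) *The only compactly supported subsolution $v\le Z$ is $v=0$.*

**Proof.** (a) Take nonzero subsolutions $v_n\le c_nZ_0$ with $c_n\to c_*$ and $c_n\le\kappa'$. After scaling, $\|v_n\|_\infty=1$. By (2.3), there is a fixed $\rho$ such that $v_n\le\frac12$ outside $B_\rho$. Since $-\Delta v_n\le1$, the mean value inequality gives
$$v_n(x)\le\frac1{|B_1|}\int_{x+B_1}v_n+\frac1{2(N+2)}\quad\text{for a.e. }x.$$
Hence $\int_{B_{\rho+1}}v_n\ge\frac78|B_1|$. By Caccioppoli's inequality, $\{v_n\}$ is bounded in $H^1_{loc}$. A subsequence converges weakly in $H^1_{loc}$ and a.e., and its limit $W$ has the required properties.

(b) By (2.4), $Z-v$ is nonnegative and strictly superharmonic.

(c) Suppose that $v\ne0$ is such a subsolution, supported in $B_\rho$. We shall construct another one below a smaller multiple of $Z_0$.

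Put $B=B_{2\rho}$. Let $\hat v$ solve the linear obstacle problem of Lemma 2.1 in $B$, with obstacle $Z$ and $f=v^p$. The function $G_B(v^p)$ is bounded, continuous and positive in $B$. Choose $t\in(0,1)$ with $tG_B(v^p)\le Z$. Parts (a) and (c) of Lemma 2.1 give
$$\max\{v,\,tG_B(v^p)\}\le\hat v\le G_B(v^p). \tag{2.5}$$

By (b) and Lemma 2.1 (b), $-\Delta\hat v=v^p$ in $\Gamma_j\cap B$. Thus $\hat v-v$ is nonnegative and superharmonic in this connected set. It is positive outside $B_\rho$, by (2.5). Consequently
$$\hat v>v\quad\text{a.e. in }B. \tag{2.6}$$

For $0<\delta<t/2$, let $f_\delta=\big(v^p-(1-2\delta)\hat v^p\big)^+$. Then $0\le f_\delta\le2\delta v^p$, and $f_\delta/\delta\to0$ a.e. as $\delta\to0$, by (2.6). Dominated convergence yields
$$\|G_Bf_\delta\|_\infty\le C\|f_\delta\|_{L^N}=o(\delta). \tag{2.7}$$

Let $w=\hat v-G_Bf_\delta\in H_0^1(B)$. By (2.5), $0\le w\le\hat v\le Z$, and
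$$-\Delta w\le v^p-f_\delta=\min\{v^p,(1-2\delta)\hat v^p\}.$$
The right side vanishes outside $B_\rho$. On $B_\rho$, the function $\hat v$ has a positive lower bound, so (2.7) gives $w\ge(1-o(\delta))\hat v$ there. Hence, for small $\delta$,
$$-\Delta w\le(1-\delta)w^p\quad\text{in }B.$$

This inequality persists in $\mathbb R^N$ after extension by zero: apply Lemma 2.1 (a) with $w$ itself as the obstacle. Therefore $(1-\delta)^{1/(p-1)}w$ is a nonzero compactly supported subsolution lying below $(1-\delta)^{1/(p-1)}c_*Z_0$. This contradicts the definition of $c_*$. □

The next proof uses the sliding method, with the maximum principle for sets of small measure, as in Berestycki and Nirenberg [2]. Dilations take the place of translations.

**Lemma 2.3.** *Suppose that $\overline{B_1}\subset\Omega$ and that $b=1$, $\zeta=Z$ in $B_1$. Then no solution of* (1.1) *has trace $Z$ on $\partial B_1$.*

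**Proof.** Let $u$ be such a solution. By Lemmas 2.2 (b) and 2.1 (b), $-\Delta u=u^p$ in each $\Gamma_j\cap B_1$. With $W$ as in Lemma 2.2 (a), we have $W_R\le\min\{R^\tau,Z\}$ for all $R>0$. Let
$$I=\{R>0:W_R\le u\text{ a.e. in }B_1\}.$$
Comparison with a constant in Lemma 2.1 (c) gives $u\ge\min_{\partial B_1}Z>0$ in $B_1$. Thus $I$ contains all small $R$. It is closed in $(0,\infty)$, because $R\mapsto W_R$ is continuous in $L^1(B_1)$.

We show that $I$ is open. Let $R\in I$. In $\Gamma_j\cap B_1$, the function $u-W_R$ is nonnegative and superharmonic. Its trace on $\Gamma_j\cap\partial B_1$ is $Z-W_R$, which is positive by Lemma 2.2 (b). Hence $W_R<u$ a.e. in $B_1$.

Set $\chi=(W_{R'}-u)^+\in H_0^1(B_1)$. The strict inequality implies $|\{\chi>0\}|\to0$ as $R'\to R$. By Lemma 2.1 (c), the bound $W_{R'}^{p-1}\le(R')^2$, and the Faber–Krahn inequality,
$$\int|\nabla\chi|^2\le\int(W_{R'}^p-u^p)\chi\le p(R')^2\int\chi^2\le Cp(R')^2|\{\chi>0\}|^{2/N}\int|\nabla\chi|^2.$$
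So $\chi=0$ for $R'$ near $R$, and $I$ is open.

It follows that $I=(0,\infty)$. Then $\|u\|_\infty\ge R^\tau\|W\|_{L^\infty(B_R)}\to\infty$ as $R\to\infty$, although $u$ is bounded. □

### 2.3. An alternative in a thin shell—The nonexistence theorem

For $0<h\le\frac14$, let
$$D=\{1+h<|x|<1+3h\},\qquad\Sigma=\{|x|=1+2h\}.$$

**Lemma 2.4.** *Let $T>0$ and $0<\epsilon\le1$. Let $0\le u\in H^1(D)\cap L^\infty(D)$ satisfy*
$$-\Delta u=\epsilon u^p\ \text{ in }D,\qquad u\le T\ \text{ on }\partial D,\qquad\sup_Du>2T.$$
*There are positive constants $C_0=C_0(N)$ and $\epsilon_0=\epsilon_0(N,p,h,T)\le1$ such that:*

(a) *if $\tau\ge C_0$, then $u\ge(2h)^{-\tau}\exp(-C_0/h)$ on $\Sigma$;*

(b) *if $\epsilon\le\epsilon_0$, then $u\ge T$ on $\Sigma$.*

**Proof.** Here $c,C$ depend only on $N$. Put $M=\sup_Du$ and $w=G_D(\epsilon u^p)$. Then $0\le u-w\le T$, so $M/2\le\max w\le M$. Let $\bar x$ be a maximum point of $w$.

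The barrier $2h^2-\frac12(|x|-1-h)^2$ shows that $G_D1\le2h^2$. Thus $M/2\le2h^2\epsilon M^p$. If we define $\rho$ by $\epsilon M^{p-1}=(2\rho)^{-2}$, this says $\rho\le h$.

We have $|\Delta w|\le M/(4\rho^2)$. The interior and boundary gradient estimates for Poisson's equation, in balls of radius $\rho$, give $|\nabla w|\le CM/\rho$. The constant is uniform because the boundary spheres have radius at least $1$. Hence $w\ge M/4$ in a ball of radius $c\rho$ about $\bar x$, and this ball lies in $D$.

Join this ball to a given point of $\Sigma$ by a Harnack chain in $D$. First move radially to $\Sigma$, with radii comparable to the distance from $\partial D$; this takes at most $C(1+\log(h/\rho))$ balls. Then move along $\Sigma$, which is connected; this takes at most $C/h$ balls. Since $w$ is positive and superharmonic, the mean value inequality transfers a lower bound from each ball to the next with the loss of a fixed factor. Therefore, on $\Sigma$,
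$$u\ge w\ge M\Big(\frac\rho h\Big)^{C_0}\exp(-C_0/h)=\epsilon^{-\tau/2}(2h)^{-\tau}\Big(\frac h\rho\Big)^{\tau-C_0}\exp(-C_0/h). \tag{2.8}$$
This proves (a).

By (2.8), part (b) follows once $\rho$ has a positive lower bound depending only on $N,p,h,T$. We use the blow-up argument of Gidas and Spruck [3]. Suppose $\rho\to0$ along a sequence of pairs $(\epsilon,u)$. Then $M\to\infty$. The functions $\tilde w(x)=w(\bar x+2\rho x)/M$ are uniformly Lipschitz, vanish on the rescaled boundary, and satisfy
$$0\le\tilde w\le1,\qquad\tilde w(0)\ge\tfrac12,\qquad-\Delta\tilde w=\big(\tilde w+O(T/M)\big)^p.$$
A subsequence converges to a bounded positive solution of $-\Delta v=v^p$, either in $\mathbb R^N$ or in a half-space with zero boundary values. For subcritical $p$ there is no such solution ([3]; see also [8], Theorems 8.1 and 8.2). □

**Theorem 2.1.** *Let $N\ge2$, let $p>1$ be subcritical, and let $\kappa'>\kappa$. There exist*

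- *balls $\Omega_0\Subset\Omega$ centered at $0$,*
- *a radial function $b\in C^\infty(\overline\Omega)$ with $0<b\le1$,*
- *an obstacle $\zeta$, positive and locally Lipschitz on $\overline{\Omega_0}\setminus\{0\}$, with $\zeta(x)\le\kappa'|x|^{-\tau}$ near $0$,*

*such that $u=0$ is the only solution of* (1.1) *with $V=H_0^1(\Omega)$. Moreover, there is $p_0(N)>1$ such that for $1<p<p_0(N)$ one can take $b\equiv1$.*

**Proof.** We may assume $\kappa'\le\frac43\kappa$. With $\Lambda$ and $Z$ as in Section 2.2, put
$$T=2^{\tau+1}\kappa'(1+\Lambda),\qquad L=(2T)^{p-1},\qquad h=\min\Big\{\frac1{200(1+\tau)},\frac1{4\sqrt L}\Big\},$$
and let
$$\Phi(x)=Z(x)+T(|x|^2-1).$$

For $|x|\ge\frac12$ we have $Z\le T/2$, and (2.2) gives $\Delta(c_*z_{\omega_j})\ge-2T$. So $\Phi$ is a maximum of subharmonic functions in $\{|x|>\frac12\}$, and is subharmonic there. Also
$$\Phi<0\ \text{ on }\partial B_{1/2},\qquad\max\{Z,\Phi\}\le T\ \text{ for }\tfrac12\le|x|\le1+3h. \tag{2.9}$$

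Define
$$\Omega=B_{1+3h},\qquad\Omega_0=B_{1+h},\qquad\zeta=\max\{Z,\Phi\}\ \text{ on }\Omega_0.$$
Then $\zeta=Z\le\kappa'|x|^{-\tau}$ in $B_1$. Let $\epsilon=\epsilon_0$ be given by Lemma 2.4. Choose a smooth radial $b$ with $\epsilon\le b\le1$, with $b=1$ in $B_1$, and with $b=\epsilon$ in $D=\Omega\setminus\overline{\Omega_0}$.

Let $u$ solve (1.1). Then $-\Delta u=\epsilon u^p$ in $D$, and $u\le T$ on $\partial D$.

*Case 1: $\sup_Du>2T$.* By Lemma 2.4 and (2.9), $u\ge\Phi$ on the boundary of the annulus $\{\frac12<|x|<1+2h\}$. Since $\Phi\le\zeta$ and $\Phi$ is subharmonic, Lemma 2.1 (c) gives $u\ge\Phi$ in this annulus. But $\Phi=\zeta=Z$ on $\partial B_1$, so $u$ has trace $Z$ there. This contradicts Lemma 2.3.

*Case 2: $\sup_Du\le2T$.* By (2.9), $-\Delta u\le Lu$ in the annulus $A=\{1-3h<|x|<1+3h\}$. The function
$$y(x)=c_*(1-3h)^{-\tau}\cos\frac{\pi(|x|-1+3h)}{12h}$$
is positive and radially decreasing in $A$, and so $-\Delta y\ge\big(\frac{\pi}{12h}\big)^2y$. In particular, the first Dirichlet eigenvalue of $A$ is at least $\big(\frac{\pi}{12h}\big)^2>L$. Since $u\le y$ on $\partial A$, the maximum principle for $-\Delta-L$ gives $u\le y$ in $A$.

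Our choice of $h$ implies
$$\Big(\frac{1+3h}{1-3h}\Big)^\tau\le\exp(7h\tau)\le\exp(0.035)<\frac{3\sqrt2}4.$$
Hence, for $1\le|x|\le1+3h$, using (2.3),
$$u\le\frac{c_*}{\sqrt2}(1-3h)^{-\tau}\le\frac34c_*(1+3h)^{-\tau}\le Z.$$
We also have $u\le Z$ in $B_1$. Thus $u$ is a compactly supported subsolution below $Z$, and $u=0$ by Lemma 2.2 (c). This proves the first assertion.

For the second, note that the value of $\epsilon$ was used only to obtain $u\ge T$ on $\Sigma$ in Case 1. As $p\to1$, the first zero $\xi$ of $U$ stays bounded. This follows from continuous dependence, since the radial solution for $p=1$ changes sign. Hence $\kappa^{p-1}\le\xi^2$ stays bounded, and so do $(\kappa')^{p-1}$, $\Lambda$ and $L$, with bounds depending only on $N$.

For all large $\tau$ we therefore have $h=1/(200(1+\tau))$ and, with $C=C(N)$,
$$T\le L^{\tau/2}\le C^\tau,\qquad(2h)^{-\tau}\exp(-C_0/h)\ge(\tau/C)^\tau.$$
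Once $\tau$ exceeds a constant depending only on $N$, Lemma 2.4 (a) gives $u\ge T$ on $\Sigma$ with $\epsilon=1$. The proof then applies with $b\equiv1$. □

### 2.4. Consequences for inequalities on convex sets

The data of Theorem 2.1 satisfy (1.2), with any nonzero $e\ge0$ in $C_c^\infty(D)$. The example also carries over to other domains and to the semicoercive case.

**Corollary 2.1.** *Let $N\ge2$, let $\Omega$, $V$ and $p$ be as in Section 1.1, and let $\kappa'>\kappa$. There are $\Omega_0$, $b$ and $\zeta$ which satisfy all hypotheses of Theorem 1.2, with $\kappa'$ in place of $\kappa$ in* (1.5), *and for which* (1.1) *has only the trivial solution.*

**Proof.** By a translation and the scaling $u\mapsto u_R$, place the example of Theorem 2.1 in a ball $B\Subset\Omega$. This does not change $\kappa'$. Add $\Omega\setminus\overline B$ to the obstacle region and put $\zeta=0$ there. On the same set, let $b$ be a negative constant so large in modulus that $\int_\Omega b<0$. For either choice of $V$, the elements of $K$ are the zero extensions of the admissible functions in $H_0^1(B)$. The inequality is thus unchanged. □

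**Remark 2.1.** (i) The constant in Theorem 1.2 is therefore optimal, and the endpoint belongs to the existence side. In Corollary 1.1, $L^s$ cannot be replaced by weak $L^s$, nor by any $L^r$ with $r<s$. By Theorem 1.3, the restriction $N\ge2$ in Theorem 2.1 is necessary.

(ii) In Corollary 2.1, take $V=H^1(\Omega)$ and
$$a(u,v)=\int_\Omega\nabla u\cdot\nabla v,\qquad\psi(u)=-\frac1{p+1}\int_\Omega b|u|^{p+1}.$$
Property (P) of [5] holds, because $a$ is coercive off its kernel. Moreover $\psi>0$ on $\ker a\setminus\{0\}$, and $\psi(e)<0$ for some $e\in rcK$. So every assumption of Corollary 2.11 (b) of [5] holds, except that $K$ is not a cone, and the conclusion fails. The same applies to Corollaries 2.9 (b) and 2.10 of [5], which contain that statement.

(iii) The lower constraint is not responsible for Theorem 2.1. If we use the set $\{u\in H_0^1(\Omega):u\le\zeta\}$ and the nonlinearity $b(u^+)^p$, the test function $u^+$ shows that all solutions are nonnegative. Again $0$ is the only one.

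(iv) The energy with $\lambda b$ in place of $b$ has mountain pass geometry for every $\lambda>0$. At $\lambda=1$, our example has no bounded sequence satisfying (1.3) at a nonzero level, since such a sequence would yield a nontrivial solution. Thus the exceptional parameters allowed in Struwe's monotonicity method [9] do occur in obstacle problems, even with a subcritical power.

(v) We have not determined whether $b\equiv1$ is possible in Theorem 2.1 for every subcritical $p$.
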